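# $L_1$-regularized Quantile Regression Attains the Minimax Rate without Independence or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang (2019) proved that $L_1$-regularized quantile regression ($l_1$-QR) estimates an $s$-sparse vector of $p$ coefficients at the rate $\sqrt{s\log p/n}$ from $n$ independent observations with sub-Gaussian regressors. We show that independence can be removed at no cost in the rate. The regressors may depend on the past in an arbitrary way, provided their sample second moments are bounded and they retain some unpredictability. The errors need only satisfy the usual quantile restriction and local density lower bound given the past. The same estimator then attains the minimax rate $\sqrt{s\log(ep/s)/n}$, with no stationarity or mixing condition. This follows from a pathwise error bound that is valid for every joint distribution of the data. The pathwise bound also covers soft sparsity, errors without a density, unit-root regressors and long-memory errors.

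KEY WORDS: Adaptive design, dependent data, $L_1$ penalty, martingale, minimax rate, regularized quantile regression, unit root.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is often applied to data that arrive over time. Examples include quantile autoregression (Koenker and Xiao, 2006) and the forecasting of value at risk (Engle and Manganelli, 2004). In such problems the regressors respond to past outcomes, they may be highly persistent, and there may be more of them than time periods.

The sharp theory of $l_1$-QR has been developed for independent observations. Belloni and Chernozhukov (2011) obtained the rate $\sqrt{s\log(p\vee n)/n}$ under a smooth error density and a restricted nonlinearity condition. The main theorem of Wang (2019, Theorem 3.2) gives the rate $\sqrt{s\log p/n}$ for sub-Gaussian regressors, assuming only a restricted eigenvalue condition and a local lower bound on the error density; see also Wang and He (2024). Work on general Lipschitz losses has reduced $\log p$ to $\log(ep/s)$, again under independence (Alquier et al., 2019; Dedieu, 2019; Chinot et al., 2020).

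Less is known under dependence. Belloni et al. (2023) treat panels that are mixing in time, using a blocking argument. Fan et al. (2023) allow unit roots, with fewer regressors than observations. For least squares, martingale arguments handle adaptive designs (Bastani and Bayati, 2020) and give rates that do not involve a mixing time (Simchowitz et al., 2018; Ziemann and Tu, 2022).

These least squares arguments benefit from the fact that the curvature of the squared loss does not involve the errors. The empirical check loss is piecewise linear, and its curvature comes entirely from errors that fall near zero. The standard proofs control it by symmetrization and contraction, which use independence. The sequential contraction inequality of Rakhlin et al. (2015) is a possible substitute, but it loses a factor of order $\log^{3/2}n$. This leaves three questions.

- Does $l_1$-QR attain the minimax rate when the regressors depend on past outcomes and no mixing is assumed?
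- What remains true when the errors are also serially correlated, or have no density?
- What must be assumed about the realized design?

Our *first contribution* is to establish the rate $\sqrt{s\log(ep/s)/n}$ without independence, stationarity, mixing or sub-Gaussianity (Theorem 3.2), together with its soft sparsity counterpart (Theorem 3.3). The logarithm $\log(ep/s)$ is already known for independent data. To our knowledge, no earlier result gives this rate for $l_1$-QR, or even Wang's rate without extra factors, under such dependence.

Our *second contribution* is an error bound that holds under arbitrary dependence (Theorem 3.5). It reduces the analysis to a bound on the score and a condition on the realized design over the periods in which the errors have conditional mass near zero. Its proof replaces contraction by an average of tangent lines to the loss, taken at two independent random sparse approximations of the parameter. Our *third contribution* is to show that the design condition cannot be weakened to an ordinary restricted eigenvalue condition, and to apply the bound to unit-root regressors and long-memory errors with $p\gg n$.

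Section 2 sets up the problem. Section 3 states the error bounds and Section 4 discusses their optimality. Section 5 treats unit roots and long memory, and Section 6 concludes. The proofs are in the appendices.

## 2 Quantile regression with dependent observations in high dimension

### 2.1 Background

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where $X_i=(1,Z_i')'\in\mathbb R^p$ and $p\ge3$. Fix $\tau\in(0,1)$ and a nonrandom $\beta^*\in\mathbb R^p$, and write
$$Y_i=X_i'\beta^*+\epsilon_i .$$
For $\gamma\in\mathbb R^p$, let $\gamma_1$ be the intercept and $\gamma_-$ the vector of slopes. Let $d_i=1$ if $\epsilon_i<0$ and $d_i=0$ if $\epsilon_i>0$. When $\epsilon_i=0$, either value may be assigned, possibly at random.

Let $(\mathcal F_i)$ be a filtration such that $X_i$ is $\mathcal F_{i-1}$-measurable and $(\epsilon_i,d_i)$ is $\mathcal F_i$-measurable. This is no restriction, since $\mathcal F_{i-1}$ can be generated by $X_i$ and everything that precedes it. Using regular conditional distributions, define
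$$G_i(t)=\min_{d\in\{0,1\}}P\big(d_i=d,\ |\epsilon_i|\le t\mid\mathcal F_{i-1}\big),\qquad t\ge0 .$$
If the conditional density of $\epsilon_i$ is at least $m_0$ on $[-b_0,b_0]$, then $G_i(t)\ge m_0t$ for $t\le b_0$.

### 2.2 Hard Sparsity and Soft Sparsity

Fix an integer $1\le s\le p-1$ and put
$$L=\log(ep/s).$$
Let $T_s$ be the sum of the absolute values of all but the $s$ largest slopes of $\beta^*$. *Hard sparsity* means $T_s=0$. *Soft sparsity* means $\sum_{j\ge2}|\beta_j^*|^q\le R$ for some $0<q\le1$ and $R>0$.

## 3 Estimation error bounds for $L_1$-regularized quantile regression without independence

### 3.1 $L_1$-regularized Quantile Regression

With $\rho_\tau(u)=u\{\tau-\mathrm I(u<0)\}$ and a nonrandom $\lambda>0$, let
$$\widehat\beta\in\arg\min_{\beta\in\mathbb R^p}\Big\{n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-X_i'\beta)+\lambda\|\beta_-\|_1\Big\},\qquad\widehat\gamma=\widehat\beta-\beta^* .$$
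All results hold for every minimizer. Put $Q_n(\gamma)=n^{-1}\sum_i\rho_\tau(\epsilon_i-X_i'\gamma)$, $\xi_i=d_i-\tau$ and $\omega_i=1-2d_i$. Checking the cases $d_i=0$ and $d_i=1$ gives a form of the identity of Knight (1998):
$$Q_n(\gamma)-Q_n(0)=S_n'\gamma+B_n(\gamma),\tag{1}$$
where
$$S_n=n^{-1}\sum_{i=1}^nX_i\xi_i,\qquad B_n(\gamma)=n^{-1}\sum_{i=1}^n\big(\omega_iX_i'\gamma-|\epsilon_i|\big)_+\ge0 .$$

Let $\widehat\phi_k^{\,2}$ be the maximum of $n^{-1}\sum_i(Z_i'v)^2$ over unit vectors $v$ with at most $k$ nonzero entries. Fix numbers $0<\sigma\le\phi\le\sigma\sqrt s$ and define
$$\mathcal E=\{\widehat\phi_1\le\sigma,\ \widehat\phi_s\le\phi\}.$$
Since $\widehat\phi_s\le\sqrt s\,\widehat\phi_1$, the choice $\phi=\sigma\sqrt s$ restricts only the sample second moments of the individual regressors.

Let $\|x\|_{2,s}$ be the Euclidean norm of the $s$ largest entries of $x$ in absolute value. The penalty should be large enough for the event
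$$\Lambda_n=\Big\{\|(S_n)_-\|_{2,s}\le\frac{\lambda\sqrt s}{2},\quad|(S_n)_1|\le\frac{\lambda\sqrt s}{72\phi}\Big\}$$
to be likely. This event contains the more familiar event $\{\lambda\ge\max(2,72\sigma)\|S_n\|_\infty\}$.

### 3.2 Geometric Structure of the Solution

We measure error in the norm
$$\|\gamma\|_\phi=\max\big\{|\gamma_1|/(36\phi),\ \|\gamma_-\|_2\big\}.$$
It always dominates the Euclidean norm of the slopes. It is equivalent to $\|\gamma\|_2$ when $\phi$ is of constant order.

**Lemma 3.1** *On $\Lambda_n$, every $\gamma$ on the segment from $0$ to $\widehat\gamma$ satisfies*
$$B_n(\gamma)+\tfrac12\lambda\|\gamma_-\|_1\le3\lambda\sqrt s\,\|\gamma\|_\phi+2\lambda T_s .$$

Thus, unless $\|\widehat\gamma\|_\phi\le2T_s/\sqrt s$, the direction of $\widehat\gamma$ lies in
$$\Gamma=\big\{v\in\mathbb R^p:\ \|v\|_\phi=1,\ \|v_-\|_1\le8\sqrt s\big\}.$$
Bellec et al. (2018) use restricted sets of this kind for least squares.

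### 3.3 Three Basic Assumptions

**Assumption 1.** There are $m_0,b_0>0$ such that, almost surely and for every $i$, $P(d_i=1\mid\mathcal F_{i-1})=\tau$ and $G_i(t)\ge m_0t$ for $0\le t\le b_0$.

**Assumption 2.** $P(\mathcal E)\ge1-\delta_n$.

**Assumption 3.** Let $\mathcal G_i$ be generated by $Z_1,\dots,Z_i$, and trivial for $i\le0$. There are an integer $\ell\ge1$ and numbers $0<M\le\sigma$ and $0<\nu\le1$ such that, for every $i$, every $c\in\mathbb R$ and every unit vector $v$,
$$P\big(|c+Z_i'v|\ge2M\mid\mathcal G_{i-\ell}\big)\ge\nu\quad\text{almost surely.}$$

*Remark 1.* For independent observations, Assumption 1 is implied by Assumption 1 of Wang (2019). It involves no moments and no upper bound on the density. Whenever zero is a conditional $\tau$-quantile of $\epsilon_i$, ties can be broken at random so that its first part holds.

*Remark 2.* Bounded regressors satisfy Assumption 2 under any dependence, with $\phi=\sigma\sqrt s$ and $\delta_n=0$. Independent sub-Gaussian regressors satisfy it with $\sigma=\phi$ constant and $\delta_n$ exponentially small in $n$, once $n\ge sL$.

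*Remark 3.* Assumption 3 is a conditional small-ball condition in the spirit of Simchowitz et al. (2018). Suppose $Z_i$ is an arbitrary function of the past plus a conditionally centered innovation. Suppose also that, in every direction, the innovation has conditional variance bounded below and conditional fourth moment bounded above. The Paley–Zygmund inequality then gives Assumption 3 with $\ell=1$. The process need never forget its past.

### 3.4 Estimation Error Bound

The sample size requirement is
$$n\ge C_1\frac{\sigma^2}{\nu^2M^2}\,\ell\,sL,\tag{2}$$
where $C_1$ is a universal constant. Put
$$\alpha_n=\delta_n+5\exp\Big(-\frac{ns\lambda^2}{2592\,\phi^2}\Big)+\exp\Big(-\frac{\nu n}{8\ell}\Big).$$

**Theorem 3.2** *(hard sparsity case) Suppose Assumptions 1–3 and (2) hold, and $T_s=0$. There are $c,C>0$, depending only on $(m_0,b_0,M,\nu)$, such that if $8\sigma\sqrt{L/n}\le\lambda\le c/\sqrt s$, then*
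$$P\big(\|\widehat\beta-\beta^*\|_\phi\le C\lambda\sqrt s\big)\ge1-\alpha_n .$$
*In particular, a penalty $\lambda=k_0\sqrt{L/n}$ in this range gives the bound $Ck_0\sqrt{s\log(ep/s)/n}$.*

*Remark 4.* The lag $\ell$ affects the required sample size, but not the error bound. Two choices of penalty are of particular interest.

- Take $\lambda=k_0\sqrt{\log p/n}$ with $k_0\ge51\sigma$. The error is of order $\sqrt{s\log p/n}$, and $\alpha_n\le\delta_n+6/p$ even when $\phi=\sigma\sqrt s$. This is the conclusion of Wang (2019, Theorem 3.2), now without independence.
- Let $\phi$ be of constant order and take $\lambda=51\phi\sqrt{(L+t/s)/n}$. If $n$ exceeds a constant multiple of $\ell(sL+t)$, then with probability at least $1-\delta_n-6e^{-t}$ the error is of order
$$\sqrt{\frac{s\log(ep/s)+t}{n}}.\tag{3}$$

**Theorem 3.3** *(soft sparsity case) Suppose $\sum_{j\ge2}|\beta_j^*|^q\le R$ with $0<q\le1$ and $R\ge\lambda^q$. Suppose the conditions of Theorem 3.2, other than $T_s=0$, hold with $s=\lceil R\lambda^{-q}\rceil$. Then, with $C$ depending only on $(m_0,M,\nu)$,*
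$$P\big(\|\widehat\beta-\beta^*\|_\phi\le C\sqrt R\,\lambda^{1-q/2}\big)\ge1-\alpha_n .$$

For $q=1$ and $\lambda\asymp\sqrt{\log p/n}$, this is the rate $\sqrt R(\log p/n)^{1/4}$ of Wang (2019, Theorem 3.3).

### 3.5 Error Bound under Arbitrary Dependence

The next two results use none of Assumptions 1–3. Fix $m,b>0$ and $0\le a\le b$. Let $\chi_i=1$ if $G_i(t)\ge mt$ for all $t\in[a,b]$, and $\chi_i=0$ otherwise. Thus $\chi_i$ marks the periods in which the error has enough conditional mass near zero, at resolution $a$. Define
$$D_n(\gamma)=n^{-1}\sum_{i=1}^n\chi_i\min\{(X_i'\gamma)^2,b^2\}.$$

**Proposition 3.4** *Let $\lambda\ge\sigma\sqrt{L/n}$ and $K\ge s\lambda/(m\sigma^2)$. Outside an event of probability at most $2\exp(-ns\lambda^2/\sigma^2)$, the inequality $\widehat\phi_1\le\sigma$ implies*
$$B_n(\gamma)\ge\frac m8D_n(\gamma)-\frac{ma^2}2-28\lambda K\quad\text{for all }\gamma\text{ with }\frac{|\gamma_1|}\sigma+\|\gamma_-\|_1\le K .$$

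**Theorem 3.5** *Let $\lambda\ge\sigma\sqrt{L/n}$, $\kappa>0$, $C_0=14000$ and*
$$r\ge\max\Big\{\frac{C_0\lambda\sqrt s}{m\kappa^2},\ \frac{4a}\kappa,\ \frac{2T_s}{\sqrt s}\Big\}.$$
*Let $\mathcal D$ be the event*
$$\inf_{v\in\Gamma}\ n^{-1}\sum_{i=1}^n\chi_i\min\big\{(X_i'v)^2,(b/r)^2\big\}\ge\kappa^2 .\tag{4}$$
*For every joint distribution of the data, outside an event of probability at most $2\exp(-ns\lambda^2/\sigma^2)$, the event $\mathcal E\cap\Lambda_n\cap\mathcal D$ implies*
$$\|\widehat\gamma\|_\phi\le r,\qquad\|\widehat\gamma_-\|_1\le8\sqrt s\,r,\qquad D_n(\widehat\gamma)\le\kappa^2r^2 .$$

*Remark 5.* Condition (4) is a restricted eigenvalue condition on the realized design, truncated at a level $b/r$ that grows as the error bound shrinks. The theorem does not require zero to be a quantile of $\epsilon_i$ given the past. Any available tail bound for the $p$ scalar averages in $S_n$ can be used to verify $\Lambda_n$.

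*Remark 6.* The proof uses (4) only in the direction of $\widehat\gamma$. In the setting of Wang (2019), that direction lies with high probability in the cone $\Gamma_H$ on which the restricted eigenvalue condition of that paper is imposed. By sub-Gaussianity and the Paley–Zygmund inequality, the small-ball hypothesis of Lemma B.4 holds with $W_i=X_i$ on a fixed neighborhood of $\Gamma\cap\Gamma_H$. Hence Theorem 3.5 recovers Wang's Theorem 3.2 under its own assumptions, up to the constant required in $\lambda$.

The density lower bound can also be dropped.

**Corollary 3.6** *Suppose Assumption 3 and (2) hold, and $\lambda\ge\sigma\sqrt{L/n}$. Put $\pi=64C_0\lambda\sqrt s/(\nu M)$. For $a\ge0$, let $\mathcal A$ be the event that $G_i(a)\ge\pi$ for all but at most $\nu n/64$ indices $i$. Outside an event of probability at most $2\exp(-ns\lambda^2/\sigma^2)+\exp\{-\nu n/(8\ell)\}$, the event $\mathcal E\cap\Lambda_n\cap\mathcal A$ implies*
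$$\|\widehat\beta-\beta^*\|_\phi\le\max\Big\{\frac{32a}{M\sqrt\nu},\ \frac{2T_s}{\sqrt s}\Big\}.$$

*Remark 7.* Consider hard sparsity and $\lambda\asymp\sqrt{L/n}$. If $G_i(t)\ge m_0t^\alpha$ near zero, the rate is $(sL/n)^{1/(2\alpha)}$; compare the margin conditions of Alquier et al. (2019) for independent data. If the errors have an atom at zero with $G_i(0)\ge\pi$, recovery is exact. The exceptional periods allow unbounded conditional volatility, as long as it is usually below a fixed level.

## 4 Optimality

### 4.1 Minimax Lower Bounds

The independent Gaussian model $Z_i\sim N(0,I)$, $\epsilon_i\sim N(-\Phi^{-1}(\tau),1)$ satisfies Assumptions 1–3. In this model, for every estimator there is an $s$-sparse slope vector at which the error is at least a constant times $\sqrt{s\log(p/s)/n}$, with probability bounded away from zero. This is shown by Fano's method in the proof of Wang (2019, Theorem 4.1(i)), following Raskutti et al. (2011).

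In the same model, two slope vectors at distance $h$ give Kullback–Leibler divergence $nh^2/2$. At one of them, every estimator therefore errs by at least $h/2$ with probability at least $e^{-nh^2/2}/4$ (Tsybakov, 2009, Theorem 2.2). So neither term in (3) can be improved. The minimax rate over our class of dependent processes is the same as for independent Gaussian data.

### 4.2 Could an Ordinary Restricted Eigenvalue Condition Suffice?

Suppose $|Z_{ij}|\le\sigma$, $\chi_i\equiv1$ and $a=T_s=0$. Then $|X_i'v|\le44\sigma\sqrt s$ on $\Gamma$. With the smallest admissible $r$, the truncation in (4) is inactive when $\lambda s$ is below a constant. In that range an ordinary restricted eigenvalue condition suffices, whatever the dependence. Beyond it, even orthonormality is insufficient.

**Proposition 4.1** *Let $n=p$ and $s+1\le n$ be powers of two. There is a design with entries $\pm1$ and $n^{-1}\sum_iX_iX_i'=I$ with the following property. If $\lambda s\ge2$ and $\beta^*=R(1_{s+1}',0')'$ with $R>0$, then for every realization of the errors*
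$$\|\widehat\beta_--\beta_-^*\|_2\ge\|\beta_-^*\|_2/4 .$$

For bounded regressors and $\lambda\asymp\sqrt{L/n}$, a restricted eigenvalue condition alone therefore guarantees the rate precisely in the range $s^2L\lesssim n$, up to constants. The example is a version of the Dirac comb of Donoho and Stark (1989). Related conditions, which require $(X_i'v)_{i\le n}$ to be spread over many observations, appear in Belloni and Chernozhukov (2011) and d'Orsi et al. (2021).

## 5 Unit roots and long memory

**Theorem 5.1** *(unit-root regressors) Suppose Assumption 1 holds and $T_s=0$. Let $Z_0=0$, and suppose that for some $\sigma_x,m_1>0$ the increments $\Delta_i=Z_i-Z_{i-1}$ satisfy, for all $v$,*
$$\mathrm E(e^{\Delta_i'v}\mid\mathcal G_{i-1})\le e^{\sigma_x^2\|v\|_2^2/2},\qquad\mathrm E\{(\Delta_i'v)^2\mid\mathcal G_{i-1}\}\ge m_1\|v\|_2^2 .$$
*Let $\lambda=k_0\log p$ with $k_0\ge144\sigma_x$. There is $C$, depending only on $(m_0,b_0,m_1,\sigma_x,k_0)$, such that if $n\ge Cs^2\log^3p$, then*
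$$P\Big(\|\widehat\beta_--\beta_-^*\|_2\le C\,\frac{s^{3/2}\log^2p}n\Big)\ge1-\frac9p .$$

*Remark 8.* The increment $\Delta_{i+1}$ may be correlated with $\epsilon_i$, as is typical in predictive regression. The proof also gives an $L_1$ error of order $s^2\log^2p/n$. This has the same powers of $s$ and $n$ as the least squares bound of Mei and Shi (2024), who allow serially correlated increments but require light-tailed errors.

**Theorem 5.2** *(long-memory errors) Suppose Assumptions 2–3 and (2) hold, and $T_s=0$. Let $(g_1,\dots,g_n)$ be a centered Gaussian vector with unit variances, independent of the regressors, such that $\mathrm{Var}(g_i\mid g_1,\dots,g_{i-1})\ge v_0>0$. Let $\mu_n$ be the largest eigenvalue of its covariance matrix. Let $\epsilon_i=F^{-1}(\Phi(g_i))$, where $F(0)=\tau$ and $F$ has a density that is at least $m_0$ on $[-b_0,b_0]$.*

*Take $\lambda=72\sigma\sqrt{\mu_n\log p/n}$. There is $C$, depending only on $(\tau,m_0,b_0,v_0,\sigma,M,\nu)$, such that if $n\ge C\mu_ns\log p$, then*
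$$P\Big(\|\widehat\beta-\beta^*\|_\phi\le C\sqrt{\mu_ns\log p/n}\Big)\ge1-\delta_n-5/p .$$

For fractionally integrated noise of order $d\in(0,1/2)$, we have $\mu_n=O(n^{2d})$. The marginal distribution $F$ may be Cauchy.

## 6 Concluding remarks

The minimax rate of $l_1$-QR does not depend on independent sampling. The check loss inherits curvature from the conditional mass of the errors near zero, uniformly over $L_1$ balls and with no loss of logarithmic factors. What remains is to control the score and the realized design.

The results have limits. The numerical constants are large and are not intended for tuning. The penalty that yields $\log(ep/s)$ depends on $s$, although the one that yields $\log p$ does not. Our condition on the errors is imposed given the past, so it does not formally contain mixing results that condition only on the current regressor. We do not claim that the rates in Remark 7 or Section 5 are optimal.

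## A Proofs of the main theorems

The proofs use four lemmas from Appendix B, which does not depend on this appendix.

**Proof of Lemma 3.1.** By convexity, the penalized objective at $\beta^*+\gamma$ is at most its value at $\beta^*$. By (1),
$$B_n(\gamma)+\lambda\big(\|\beta_-^*+\gamma_-\|_1-\|\beta_-^*\|_1\big)\le|S_n'\gamma| .$$
Separating the $s$ largest slopes of $\beta^*$ shows that the bracket is at least $\|\gamma_-\|_1-2\sqrt s\|\gamma_-\|_2-2T_s$.

On $\Lambda_n$, all but the $s$ largest entries of $(S_n)_-$ have absolute value at most $\lambda/2$. Hence
$$|S_n'\gamma|\le\frac{\lambda\sqrt s}{72\phi}|\gamma_1|+\frac{\lambda\sqrt s}2\|\gamma_-\|_2+\frac\lambda2\|\gamma_-\|_1\le\lambda\sqrt s\|\gamma\|_\phi+\frac\lambda2\|\gamma_-\|_1 .$$
Combining these bounds proves the lemma. $\square$

**Proof of Proposition 3.4.** We combine Maurey's sampling argument (Pisier, 1981) with convexity. A related use of first-order convexity inequalities, in place of two-sided uniform convergence, appears in Carmon et al. (2024) for independent data.

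Replacing $(Z_i,\gamma_-,\lambda,K)$ by $(Z_i/\sigma,\sigma\gamma_-,\lambda/\sigma,\sigma K)$, we may take $\sigma=1$. We may also assume $mb\le1/2$, since otherwise every $\chi_i$ is zero.

*Step 1: comparison errors.* We replace $|\epsilon_i|$ by a larger variable whose conditional law is known. Let $V_1,\dots,V_n$ be independent uniform variables on $(0,1)$, independent of $\mathcal F_n$. Add $V_1,\dots,V_i$ to $\mathcal F_i$, which leaves the conditional laws of the data unchanged. Write $\mathrm E_{i-1}$ for expectation given the enlarged $\mathcal F_{i-1}$.

Let $G_{i,d}(t)=P(d_i=d,|\epsilon_i|\le t\mid\mathcal F_{i-1})$ and define
$$U_i=(1-V_i)\,G_{i,d_i}(|\epsilon_i|-)+V_i\,G_{i,d_i}(|\epsilon_i|).$$
By the randomized probability integral transform,
$$P(d_i=d,\ U_i\le u\mid\mathcal F_{i-1})=\min\{u,G_{i,d}(\infty)\},\qquad u\ge0 .$$
Set $\eta_i=a+U_i/m$ if $\chi_i=1$ and $U_i<mb$. Set $\eta_i=\infty$ otherwise. Since $G_{i,d}(\infty)\ge mb$ when $\chi_i=1$,
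$$P(d_i=d,\ \eta_i\le a+t\mid\mathcal F_{i-1})=\chi_imt,\qquad0\le t\le b,\quad d\in\{0,1\}.\tag{5}$$

Moreover $|\epsilon_i|\le\eta_i$. If not, there would be $t\in(U_i/m,b]$ with $a+t<|\epsilon_i|$. This would give
$$U_i\ge G_{i,d_i}(a+t)\ge G_i(\max\{a,t\})\ge mt>U_i,$$
a contradiction.

Define the convex function $h_i(u)=(\omega_iu-\eta_i)_+$, with subgradient $\dot h_i(u)=\omega_i\mathrm I(\omega_iu>\eta_i)$. Then
$$nB_n(\gamma)\ge\sum_ih_i(X_i'\gamma).$$
Let $J(u)=\mathrm{sign}(u)\min\{(|u|-a)_+,b\}$, which is 1-Lipschitz. For $\mathcal F_{i-1}$-measurable $u$, (5) gives
$$\mathrm E_{i-1}\dot h_i(u)=\chi_imJ(u),\tag{6}$$
$$\mathrm E_{i-1}\min\{h_i(u),b\}\ge\chi_im\int_0^{|J(u)|}\big(|J(u)|-t\big)\,dt=\tfrac12\chi_imJ(u)^2 .\tag{7}$$

*Step 2: two martingale inequalities on a finite set.* Let $k=\lceil mK/\lambda\rceil$, so that $s\le k\le2mK/\lambda$. Let $\mathcal N=\mathcal N_k(K)\subset\mathbb R^p$ be the set in Lemma B.1. Since $L\le n\lambda^2$,
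$$\log|\mathcal N|\le3kL\le6nmK\lambda .$$
Put $x=13nmK\lambda$. Fix $\zeta,\bar\zeta\in\mathcal N$ and write $z_i=X_i'\zeta$ and $\bar z_i=X_i'\bar\zeta$. Both are $\mathcal F_{i-1}$-measurable.

We have $e^{-y}\le1-y/2$ on $[0,1]$. Applying this to $y=m\min\{h_i(z_i),b\}$ and using (7) gives
$$\mathrm E_{i-1}e^{-mh_i(z_i)}\le\exp\{-\chi_im^2J(z_i)^2/4\}.$$
By Lemma B.2 with $\ell=1$, except with probability $e^{-x}$,
$$\sum_ih_i(z_i)\ge\frac m4\sum_i\chi_iJ(z_i)^2-\frac xm .\tag{8}$$

Given $\mathcal F_{i-1}$, the variable $\dot h_i(z_i)$ takes only the values $0$ and $\mathrm{sign}(z_i)$. Hoeffding's lemma, (6) and Lemma B.2 show that, except with probability $e^{-x}$,
$$\sum_i\dot h_i(z_i)(\bar z_i-z_i)\ge m\sum_i\chi_iJ(z_i)(\bar z_i-z_i)-\frac m8\sum_i(\bar z_i-z_i)^2-\frac xm .\tag{9}$$
Thus (8) and (9) hold for all $\zeta,\bar\zeta\in\mathcal N$, outside an event of probability at most
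$$2|\mathcal N|^2e^{-x}\le2e^{-nmK\lambda}\le2e^{-ns\lambda^2}.$$

*Step 3: averaging tangent lines.* Fix an outcome at which these inequalities hold and $\widehat\phi_1\le1$. Fix $\gamma$ with $\|\gamma\|_1\le K$. Let $\zeta,\bar\zeta$ now be two independent random approximations of $\gamma$ from Lemma B.1, and let $\mathrm E_\zeta$ average over them alone. Put $u_i=X_i'\gamma$ and $w_i=\mathrm E_\zeta(z_i-u_i)^2$. Then $n^{-1}\sum_iw_i\le K^2/k$.

Convexity, the independence of $\zeta$ and $\bar\zeta$, and $\mathrm E_\zeta\bar z_i=u_i$ give
$$h_i(u_i)\ge\mathrm E_\zeta\{h_i(z_i)+\dot h_i(z_i)(u_i-z_i)\}=\mathrm E_\zeta\{h_i(z_i)+\dot h_i(z_i)(\bar z_i-z_i)\}.$$
The last expression involves only points of $\mathcal N$, so (8) and (9) apply to its sum over $i$.

It remains to average the right-hand sides of (8) and (9). Since $\min\{|u_i|,b\}\le|J(z_i)|+a+|z_i-u_i|$,
$$\mathrm E_\zeta J(z_i)^2\ge\tfrac12\min\{u_i^2,b^2\}-2a^2-2w_i .$$
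Since $J$ is 1-Lipschitz and $\mathrm E_\zeta z_i=u_i$,
$$\mathrm E_\zeta\{J(z_i)(\bar z_i-z_i)\}=\mathrm E_\zeta\big[\{J(z_i)-J(u_i)\}(u_i-z_i)\big]\ge-w_i .$$
Finally, $\mathrm E_\zeta(\bar z_i-z_i)^2=2w_i$. Therefore
$$B_n(\gamma)\ge\frac m8D_n(\gamma)-\frac{ma^2}2-\frac74\cdot\frac{mK^2}k-\frac{2x}{mn}.$$
Here $mK^2/k\le\lambda K$ and $2x/(mn)=26\lambda K$, which proves the proposition. $\square$

**Proof of Theorem 3.5.** Taking $v$ in (4) to be a slope coordinate vector shows that $\mathcal E\cap\mathcal D$ is empty unless $\kappa\le\sigma$. So assume $\kappa\le\sigma$. Then $K=44\sqrt s\,r$ is admissible in Proposition 3.4. Work on $\mathcal E\cap\Lambda_n\cap\mathcal D$, outside the exceptional event of that proposition.

Let $\gamma=\widehat\gamma$ if $\|\widehat\gamma\|_\phi\le r$, and $\gamma=r\widehat\gamma/\|\widehat\gamma\|_\phi$ otherwise. Lemma 3.1 and $2T_s\le\sqrt s\,r$ give
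$$B_n(\gamma)\le4\lambda\sqrt s\,r,\qquad\|\gamma_-\|_1\le8\sqrt s\,r .$$
Also $|\gamma_1|/\sigma\le36\phi r/\sigma\le36\sqrt s\,r$. Proposition 3.4 therefore applies to $\gamma$ and yields
$$\frac m8D_n(\gamma)\le\frac{ma^2}2+1236\lambda\sqrt s\,r\le\Big(\frac1{32}+\frac{1236}{14000}\Big)m\kappa^2r^2<\frac m8\kappa^2r^2 .$$
If $\|\widehat\gamma\|_\phi>r$, then $\gamma/r\in\Gamma$, and (4) gives $D_n(\gamma)\ge\kappa^2r^2$. This is a contradiction. Hence $\gamma=\widehat\gamma$, and all three conclusions follow. $\square$

**Proof of Corollary 3.6.** Let $\Psi(v)=n^{-1}\sum_i\min\{(X_i'v)^2,M^2\}$. Each $v\in\Gamma$ has $|v_1|=36\phi$ or $\|v_-\|_2=1$. We bound $\Psi$ from below on $\mathcal E$ in each case.

Suppose $|v_1|=36\phi$. Split $v_-$ into blocks of $s$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v_-\|_2+\|v_-\|_1/\sqrt s\le9$. Hence $n^{-1}\sum_i(Z_i'v_-)^2\le81\phi^2$. At least three quarters of the indices then satisfy $|Z_i'v_-|\le18\phi$, and for these $|X_i'v|\ge18\phi\ge M$. Thus
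$$\Psi(v)\ge3M^2/4\qquad\text{for }v\in\Gamma\text{ with }|v_1|=36\phi .\tag{10}$$

For the other case, apply Lemma B.4 with
$$W_i=(\sigma,Z_i')',\qquad\mathcal V=\{(v_1/\sigma,v_-')':v\in\Gamma,\ \|v_-\|_2=1\},$$
and with $K=44\sqrt s$, $\theta=1/2$ and $\sigma_W=\sigma$. A point within distance $1/2$ of $\mathcal V$ has slope norm at least $1/2$, so Assumption 3 supplies the small-ball hypothesis. The integer $k$ of the lemma is at most a universal multiple of $s\sigma^2/(\nu M^2)$, so (2) supplies the sample size hypothesis. Together with (10), this shows that $\mathcal E$ implies
$$\inf_{v\in\Gamma}\Psi(v)\ge\nu M^2/32,$$
outside an event of probability at most $\exp\{-\nu n/(8\ell)\}$.

Now let $a>0$ and choose
$$\kappa^2=\nu M^2/64,\qquad r=\max\{4a/\kappa,\ 2T_s/\sqrt s\},\qquad b=Mr,\qquad m=\pi/b .$$
Then $b\ge a$ and $C_0\lambda\sqrt s/(m\kappa^2)=r$. If $G_i(a)\ge\pi$, then $G_i(t)\ge\pi\ge mt$ on $[a,b]$, so $\chi_i=1$. On $\mathcal A$, deleting the indices with $\chi_i=0$ therefore lowers $\Psi$ by at most $\nu M^2/64$. Hence (4) holds, and Theorem 3.5 gives the result.

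For $a=0$, apply the result with $a'>0$ and let $a'\downarrow0$. This is valid because $G_i(a')\ge G_i(0)$ and the probability bound does not depend on $a'$. $\square$

**Proof of Theorem 3.2.** Take $a=\pi/m_0$ in Corollary 3.6, and choose $c$ so that $\lambda\sqrt s\le c$ implies $a\le b_0$. By Assumption 1, $\mathcal A$ holds almost surely. The resulting bound $32a/(M\sqrt\nu)$ is a constant multiple of $\lambda\sqrt s$.

Assumption 2 and Lemma B.3 bound the probability that $\mathcal E\cap\Lambda_n$ fails. Adding the exceptional probability in Corollary 3.6 and using $\sigma\le\phi$ gives at most $\alpha_n$. $\square$

**Proof of Theorem 3.3.** Every slope outside the $s$ largest has absolute value at most $(R/s)^{1/q}\le\lambda$. Hence $T_s\le\lambda^{1-q}R\le s\lambda$. The preceding proof then gives an error of at most a constant times $\lambda\sqrt s$. Finally, $s\le2R\lambda^{-q}$. $\square$

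**Proof of Proposition 4.1.** Let $n=2^D$. Index rows and columns by $x,y\in\{0,1\}^D$, and take the entries $(-1)^{x'y}$. The columns are orthogonal, and $y=0$ is the intercept. List first the $s+1$ columns for which $y$ is supported on the first $\log_2(s+1)$ coordinates. Their sum equals $s+1$ on $n/(s+1)$ rows and vanishes on the others. Hence $n^{-1}\sum_i|X_i'\beta^*|=R$.

Compare the objective at $\widehat\beta$ with the objective at $\widehat\beta-\beta^*$. Since $\rho_\tau$ is 1-Lipschitz,
$$\lambda\|\widehat\beta_-\|_1\le\lambda\|\widehat\gamma_-\|_1+R .$$
Let $A$ index the nonzero slopes of $\beta^*$. The slopes of $\widehat\beta$ and $\widehat\gamma$ agree outside $A$, so
$$Rs-\|\widehat\gamma_A\|_1\le\|\widehat\beta_A\|_1\le\|\widehat\gamma_A\|_1+R/\lambda .$$
As $\lambda s\ge2$, this gives $\|\widehat\gamma_A\|_1\ge Rs/4$. Therefore $\|\widehat\gamma_-\|_2\ge R\sqrt s/4$. $\square$

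**Proof of Theorem 5.1.** A sub-Gaussian variable $V$ with variance proxy $v$ satisfies $\mathrm Ee^{V^2/(4v)}\le\sqrt2$ and $\mathrm EV^4\le16v^2$. Each $Z_{ij}$ has variance proxy at most $n\sigma_x^2$. Put
$$\sigma^2=8n\sigma_x^2\log p,\qquad\phi=\sigma\sqrt s .$$
Jensen's inequality over $i$, Markov's inequality and a union bound over $j$ give $P(\mathcal E^c)\le\sqrt2/p$. Since $L\le2\log p$ and $k_0\ge144\sigma_x$, Lemma B.3 applies and gives $P(\mathcal E\setminus\Lambda_n)\le3/p$.

To verify (4), we use long differences. For a small constant $c$, let
$$\ell=\lfloor cn/(s\log p)\rfloor,\qquad N=n-\ell,\qquad W_i=Z_{i+\ell}-Z_i\quad(1\le i\le N).$$
Under the sample size condition, $\ell\asymp n/(s\log p)$ and $N\ge n/2$. The sequence $W_i$ is adapted to $\mathcal H_i=\mathcal G_{i+\ell}$.

The increments are conditionally centered. Given $\mathcal G_i$, the variable $W_i'z$ therefore has variance at least $\ell m_1\|z\|_2^2$, and it has variance proxy $\ell\sigma_x^2\|z\|_2^2$. For $\|z\|_2\ge1/2$, the Paley–Zygmund inequality gives
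$$P(|W_i'z|\ge M\mid\mathcal G_i)\ge\nu,\qquad\text{where }M=\frac{\sqrt{\ell m_1}}4,\quad\nu=\frac{m_1^2}{32\sigma_x^4}.$$
Apply Lemma B.2 to $A_i=W_{ij}^2/(4\ell\sigma_x^2)-1/2$. It shows that $\max_jN^{-1}\sum_iW_{ij}^2\le4\ell\sigma_x^2$, except with probability $pe^{-N/(2\ell)}$. This is at most $1/p$ for small $c$.

Next apply Lemma B.4 to $\mathcal V=\{z:\|z\|_2=1,\ \|z\|_1\le8\sqrt s\}$, with $\theta=1/2$ and $\sigma_W^2=4\ell\sigma_x^2$. The ratio $\sigma_W/M$ is constant, so $k\asymp s$, and the sample size hypothesis holds for small $c$. Except with further probability $1/p$,
$$N^{-1}\sum_i\min\{(W_i'z)^2,M^2\}\ge\nu M^2/32\qquad\text{for all }z\in\mathcal V .$$

Define $\Psi$ as in the proof of Corollary 3.6. For $v\in\Gamma$ with $\|v_-\|_2=1$, the identity $W_i'v_-=X_{i+\ell}'v-X_i'v$ gives
$$\sum_{i\le N}\min\{(W_i'v_-)^2,M^2\}\le4n\Psi(v).$$
Hence $\Psi(v)\ge\nu M^2/256$. The other directions in $\Gamma$ are covered by (10), which used only $\mathcal E$ and $M\le\sigma$.

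Finally, take $(a,b,m)=(0,b_0,m_0)$, $\kappa^2=\nu M^2/256$ and
$$r=\frac{C_0\lambda\sqrt s}{m_0\kappa^2}\asymp\frac{s^{3/2}\log^2p}n .$$
Then $Mr\asymp s\log^{3/2}p/\sqrt n$, which is at most $b_0$ when $C$ is large. So (4) holds, and Theorem 3.5 applies with exceptional probability at most $2/p$. The failure probabilities sum to less than $9/p$. $\square$

**Proof of Theorem 5.2.** Let $\mathcal F_i$ be generated by all the regressors and $g_1,\dots,g_i$. We verify the events $\Lambda_n$ and $\mathcal A$ of Corollary 3.6.

Theorem 1 of Chen et al. (2015) implies the following. If a centered Gaussian vector has unit variances and covariance matrix at most $\mu_nI$, then for all nonnegative measurable $f_i$,
$$\mathrm E\prod_if_i(g_i)\le\prod_i\{\mathrm Ef_i(g_i)^{\mu_n}\}^{1/\mu_n}.$$
With Hoeffding's lemma, this gives $\mathrm E\exp(\sum_it_i\xi_i)\le\exp(\mu_n\sum_it_i^2/8)$ for all real $t_i$. Condition on the regressors and take a union bound over the coordinates of $S_n$. Except with probability $2/p$, the event $\mathcal E$ implies
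$$\|(S_n)_-\|_\infty\le\sigma\sqrt{\mu_n\log p/n},\qquad|(S_n)_1|\le\sqrt{\mu_n\log p/n}.$$
These inequalities imply $\Lambda_n$.

Let $\bar g_i=\mathrm E(g_i\mid\mathcal F_{i-1})$. The variables $g_i-\bar g_i$ are independent centered Gaussians with variances in $[v_0,1]$. By Gaussian concentration, $\|g\|_2$ and $\|g-\bar g\|_2$ are both at most $2\sqrt n$, except with probability $2e^{-n/(2\mu_n)}\le1/p$. In that case $\|\bar g\|_2^2\le16n$, so $|\bar g_i|\le32/\sqrt\nu$ for all but at most $\nu n/64$ indices.

At these indices, the conditional density of $\Phi(g_i)$ on $[\tau/2,(1+\tau)/2]$ is at least some $c_1=c_1(\tau,v_0,\nu)>0$. Since $m_0b_0\le\min\{\tau,1-\tau\}$, it follows that $G_i(t)\ge c_1m_0t$ for $t\le b_0/2$. Thus $\mathcal A$ holds with $a=\pi/(c_1m_0)$, which is at most $b_0/2$ under the sample size condition. Corollary 3.6 now gives the bound, and its own exceptional probability is at most $2/p$. $\square$

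## B Technical lemmas

The first lemma is Maurey's sampling argument (Pisier, 1981). Work in dimension at most $p$, with coordinate vectors $\mathbf e_j$. Let $\mathcal N_k(K)$ be the set of averages of $k$ elements of $\{0,\pm K\mathbf e_1,\pm K\mathbf e_2,\dots\}$, with repetition allowed.

For $\|v\|_1\le K$, let $q_v$ put mass $|v_j|/K$ on $K\,\mathrm{sign}(v_j)\mathbf e_j$ and the remaining mass on $0$. A *random approximation* $\zeta$ of $v$ is the average of $k$ independent draws from $q_v$.

**Lemma B.1** *We have $\mathrm E_\zeta\zeta=v$ and $\mathrm E_\zeta\|\zeta-v\|_2^2\le K^2/k$. If $\max_jN^{-1}\sum_{i=1}^NW_{ij}^2\le\sigma_W^2$, then*
$$N^{-1}\sum_{i=1}^N\mathrm E_\zeta\{W_i'(\zeta-v)\}^2\le\sigma_W^2K^2/k .$$
*If $k\ge s$, then $\log|\mathcal N_k(K)|\le3kL$.*

*Proof.* One draw has mean $v$ and norm at most $K$. Its inner product with $W_i$ has second moment $K\sum_j|v_j|W_{ij}^2$. These facts give the first three claims. Counting multisets gives
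$$|\mathcal N_k(K)|\le\binom{2p+k}k\le\{e(2p/k+1)\}^k\le(3ep/s)^k\le e^{3kL}.\qquad\square$$

**Lemma B.2** *Let $A_1,\dots,A_N$ be adapted to a filtration $(\mathcal H_i)$, with $\mathrm E(e^{A_i}\mid\mathcal H_{i-\ell})\le1$. Then $\mathrm E\exp(\ell^{-1}\sum_iA_i)\le1$, and hence $P(\sum_iA_i>\ell x)\le e^{-x}$.*

*Proof.* By iterated conditioning, the exponential of the sum over each residue class modulo $\ell$ has expectation at most one. Apply Jensen's inequality to the average of the $\ell$ sums, and then Markov's inequality. $\square$

The next lemma plays the role that Gaussian comparison plays for a fixed design in Bellec et al. (2018). Its proof uses the change of measure from PAC-Bayesian analysis (Catoni, 2007).

**Lemma B.3** *If $P(d_i=1\mid\mathcal F_{i-1})=\tau$ for all $i$ and $\lambda\ge8\sigma\sqrt{L/n}$, then*
$$P(\mathcal E\setminus\Lambda_n)\le3\exp\{-ns\lambda^2/(2592\phi^2)\}.$$

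*Proof.* Dividing $Z_i$, $\lambda$ and $\phi$ by $\sigma$, we may take $\sigma=1$. By the Azuma–Hoeffding inequality, the intercept condition in $\Lambda_n$ fails with probability at most $2\exp\{-ns\lambda^2/(2592\phi^2)\}$.

For the slopes, put
$$K=\sqrt s,\qquad k=\lceil s/\phi^2\rceil\le2s/\phi^2,\qquad\theta=\lambda\sqrt s/\phi^2,\qquad t=ns\lambda^2/(8\phi^2).$$
Let $q_*$ put mass $1/2$ on $0$ and spread the rest evenly over the points $\pm K\mathbf e_j\in\mathbb R^{p-1}$. With $\zeta$ the average of $k$ independent draws from $q_*$, define
$$H=\mathrm E_\zeta\exp\Big\{\theta\sum_i\xi_iZ_i'\zeta-\frac{\theta^2}8\sum_i(Z_i'\zeta)^2\Big\}.$$
Hoeffding's lemma, Lemma B.2 and Fubini's theorem give $\mathrm EH\le1$. So $H\le e^t$ except with probability $e^{-t}$.

Let $v$ be an $s$-sparse unit vector and put $a_j=|v_j|/\sqrt s$. Then $\sum_ja_j\le1$ and $\sum_ja_j\log(sa_j)\le\sum_jsa_j^2=1$. Hence
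$$\mathrm{KL}(q_v\|q_*)\le\log2+\sum_ja_j\log(4pa_j)\le\log(8ep/s)\le4L .$$
For any two laws $Q$ and $Q_*$, we have $\mathrm E_Qf\le\mathrm{KL}(Q\|Q_*)+\log\mathrm E_{Q_*}e^f$. Apply this to the $k$-fold products of $q_v$ and $q_*$, and use Lemma B.1. On $\mathcal E\cap\{H\le e^t\}$, simultaneously for all such $v$,
$$\theta n\,(S_n)_-'v\le\frac{\theta^2n}8\Big(\phi^2+\frac sk\Big)+4kL+t\le\frac{\theta^2n\phi^2}4+\frac{8sL}{\phi^2}+t .$$
Since $n\lambda^2\ge64L$, dividing by $\theta n$ gives
$$(S_n)_-'v\le\lambda\sqrt s\,\big(\tfrac14+\tfrac18+\tfrac18\big).$$
The supremum of the left-hand side over $v$ is $\|(S_n)_-\|_{2,s}$. $\square$

The last lemma adapts the transfer argument of Oliveira (2016) and Lecué and Mendelson (2017) to truncated squares and dependent vectors.

**Lemma B.4** *Let $W_1,\dots,W_N$ have dimension at most $p$ and be adapted to $(\mathcal H_i)$. Let $\mathcal V\subset\{v:\|v\|_1\le K\}$ be nonrandom, and let $M,\nu,\theta,\sigma_W>0$. Suppose that*
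$$P(|W_i'z|\ge M\mid\mathcal H_{i-\ell})\ge\nu$$
*for every $i$ and every $z$ within Euclidean distance $\theta$ of $\mathcal V$. Put*
$$k=\Big\lceil\max\Big\{s,\ \frac{2K^2}{\theta^2},\ \frac{32\sigma_W^2K^2}{\nu M^2}\Big\}\Big\rceil,$$
*and suppose $N\ge24\ell kL/\nu$. Outside an event of probability at most $\exp\{-\nu N/(8\ell)\}\le1/p$, the inequality $\max_jN^{-1}\sum_iW_{ij}^2\le\sigma_W^2$ implies*
$$\inf_{v\in\mathcal V}N^{-1}\sum_{i=1}^N\min\{(W_i'v)^2,M^2\}\ge\nu M^2/32 .$$

*Proof.* Let $\Psi_W(z)=N^{-1}\sum_i\min\{(W_i'z)^2,M^2\}$. Fix $z$ within distance $\theta$ of $\mathcal V$, and let $I_i=\mathrm I(|W_i'z|\ge M)$. Then
$$\mathrm E(e^{-I_i}\mid\mathcal H_{i-\ell})\le1-\nu(1-e^{-1})\le e^{-\nu/2}.$$
Lemma B.2 with $A_i=\nu/2-I_i$ gives $P(\sum_iI_i<\nu N/4)\le e^{-\nu N/(4\ell)}$.

By a union bound, $\Psi_W(z)\ge\nu M^2/4$ for all such $z$ in $\mathcal N_k(K)$, except with probability
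$$e^{3kL-\nu N/(4\ell)}\le e^{-\nu N/(8\ell)}.$$
This is at most $1/p$, because $\nu N/(8\ell)\ge3kL\ge sL\ge\log p$.

Now take $v\in\mathcal V$ and a random approximation $\zeta$ of $v$. By Lemma B.1 and Markov's inequality, $\|\zeta-v\|_2\le\theta$ with probability at least $1/2$. Therefore
$$\frac{\nu M^2}8\le\mathrm E_\zeta\Psi_W(\zeta)\le2\Psi_W(v)+\frac{2\sigma_W^2K^2}k\le2\Psi_W(v)+\frac{\nu M^2}{16}.$$
Rearranging proves the lemma. $\square$
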